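# SHARP BURN-IN BOUNDS FOR WEIGHTED ENSEMBLE SAMPLING IN THE MANY-REPLICA LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many generations weighted ensemble (WE) needs to reach steady state, in the worst case and in the limit of many replicas. Let $\Phi$ be the smallest steady-state flux out of a nonempty proper set of bins. Suppose the transition laws from any two points of a bin are within total variation distance $\rho<1$. When bin weights are conserved, order $1/\Phi$ generations can be needed, whatever the replica allocation. We prove that every forward simulation method needs $(1-o(1))\log(1/\Phi)/\log(1/\rho)$ generations on some chain, as $\Phi\to0$ with $\rho$, the accuracy and the number of bins fixed. A slightly damped fixed point rule for the bin weights attains this bound from any initial condition that occupies all bins. The proof rests on an entropy inequality, which requires neither reversibility nor Markovian bins.

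Two examples mark the limits of this result. With a running average of the bin-to-bin matrix, fixed point weights can fail to converge from almost every initial condition. Without averaging, they can amplify sampling noise exponentially. Finally, under a two-sided comparison of transition laws within bins and a lower bound on nonzero bin-to-bin probabilities, a long lag gives polynomial cost with finitely many replicas.

**Key words.** Markov chains, weighted ensemble, steady state, burn-in, aggregation/disaggregation, relative entropy

**AMS subject classifications.** 65C05, 65C40, 60J22, 82C80

## 1. Introduction

Weighted ensemble (WE) [11] estimates averages for a Markov chain by evolving weighted replicas and resampling them inside bins. Aristoff and Zuckerman [3] use a bin-to-bin transition matrix to allocate the replicas so as to reduce the variance of steady-state estimates. The limit of that improvement is known: Webber, Aristoff and Simpson [19] give a lower bound on the long-time variance and approach it with many replicas.

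This article concerns the other source of error, the initial condition. WE is unbiased for the time-dependent law of the chain [20]. Its time averages therefore converge [1], but no allocation can speed up the relaxation of their mean. Section 2.4 of [3] mentions an alternative: reset the bin weights to the stationary vector of the bin-to-bin matrix. Similar fixed point steps appear in steady-state WE [5], nonequilibrium umbrella sampling [18] and exact milestoning [4]. The authors of [3] caution that this alternative may need a good initial condition.

We show that the outcome depends on how the matrix is used. Suppose it is estimated from the current generation alone, and its stationary vector is applied to the same trajectory segments, according to their bins of origin. In the many-replica limit, a relative entropy then contracts at a rate controlled by mixing within bins (Theorem 2). The resulting number of generations is optimal to leading order, in the worst case, among all forward simulation methods (Theorem 3). With the running average used in [3], in contrast, even an arbitrarily good initial condition may not suffice (Theorem 4). Theorems 5 and 6 treat sampling noise.

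The iteration in Theorem 2 is not new. It is iterative aggregation/disaggregation (IAD) with one smoothing step. Local convergence results go back to Mandel and Sekerka [13]. The closest work is that of Earle and Van Koten [10], who study IAD as a model of stratified sampling, prove local convergence, and estimate the asymptotic rate. Global convergence is known with sufficiently many smoothing steps [14], or when all bins but one are single states [12]. Earle and Mattingly [9] analyze a related scheme under further quantitative hypotheses, and divergent variants of IAD appear in [17]. To our knowledge, the global entropy inequality and the sharp generation count are new. They do not cover the reweighting of a fixed data set, whose general convergence is listed as open in [2].

Section 2 describes the algorithms, and Section 3 states the results. The lower bounds and counterexamples are proved in Section 4, and the upper bounds in Section 5.

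## 2. Algorithm

Let $K$ be a Markov kernel on a standard Borel space, with stationary distribution $\mu$. One application of $K$ is one generation. The space is divided into $B\ge2$ bins, labeled $r,s$. We identify a bin with its label.

### 2.1. Three rules for the bin weights

In the many-replica limit, generation $t$ consists of bin weights $\omega_t(r)$ and a probability distribution $\nu_{t,r}$ on each bin. The ensemble is
$$m_t=\sum_r\omega_t(r)\nu_{t,r}.$$

**Algorithm 1** (WE in the many-replica limit). Choose $\omega_0$ and $(\nu_{0,r})$. For $t=1,2,\dots$:

- *Mutation.* Form the distributions $\nu_{t-1,r}K$ and the matrix $P_t(r,s)=\nu_{t-1,r}K(s)$.
- *Weights.* Use one of the following rules.
  - *Conservative:* $\omega_t=\omega_{t-1}P_t$ and $\alpha_t=\omega_{t-1}$.
  - *Averaged:* $Q_t=(1-\gamma_t)Q_{t-1}+\gamma_tP_t$, $\omega_t$ is the stationary vector of $Q_t$, and $\alpha_t=\omega_{t-1}$.
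  - *Immediate:* $\omega_t$ is the stationary vector of $P_t$, and $\alpha_t=\omega_t$.
- *Selection.* Let $\nu_{t,s}$ be the distribution $\sum_r\alpha_t(r)\,\nu_{t-1,r}K$ conditioned on bin $s$.

The conservative rule gives $m_t=m_0K^t$ and corresponds to Algorithm 2 of [3]. The averaged rule corresponds to the fixed point variant in Sections 2.4 and 3.3 of [3]. It starts from a matrix $Q_0$ with stationary vector $\omega_0$. Simple averaging of transition counts under uniform allocation gives $\gamma_t=1/(t+t_0)$, where $t_0>0$ measures the data behind $Q_0$. The immediate rule is IAD.

### 2.2. Finitely many replicas

Given an allocation $N(r)$ with total $N$, replace $\nu_{t-1,r}K$ in Algorithm 1 by the empirical distribution of $N(r)$ independent draws from it. This amounts to multinomial resampling in bin $r$, followed by mutation. We call it the *particle version*. If a stationary vector is not unique, choose any. A bin that receives no weight keeps its previous distribution.

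### 2.3. Damping

From a singular initial condition, such as one point per bin, $P_t$ may be reducible. We then use the restart device familiar from PageRank. *Damping by* $\lambda\in(0,1/2]$ means replacing $K$ with
$$K_\lambda(x,\cdot)=(1-\lambda)K(x,\cdot)+\frac\lambda B\sum_r\nu_{0,r}.$$
Errors are still measured against the stationary distribution $\mu$ of $K$.

## 3. Mathematical framework

Write $\pi(r)=\mu(r)$, assumed positive, and let $\mu_r$ be $\mu$ conditioned on bin $r$. Define the flux and the *bottleneck flux* by
$$F(r,s)=\pi(r)\,\mu_rK(s),\qquad \Phi=\min_S\sum_{r\in S,\ s\notin S}F(r,s),$$
where $S$ ranges over nonempty proper sets of bins. We assume $\Phi>0$. The *within-bin coefficient* is
$$\rho=\sup_{\operatorname{bin}(x)=\operatorname{bin}(y)}\ \sup_A|K(x,A)-K(y,A)|.$$
Thus $\Phi$ measures metastability among the bins, while $\rho$ compares only points in the same bin. The upper bounds below remain valid if $\Phi$ is replaced by a lower bound and $\rho$ by an upper bound.

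Since bins of small probability matter, we use the relative error
$$\operatorname{err}(\omega)=\max_r\left|\log\frac{\omega(r)}{\pi(r)}\right|.$$
Let $H(\alpha|\beta)=\int\log(d\alpha/d\beta)\,d\alpha$ denote relative entropy, and set
$$E_t=\sum_r\pi(r)\,H(\mu_r\,|\,\nu_{t,r}).$$
The order of the arguments is important: $E_t$ does not involve the current bin weights.

### 3.1. The optimal number of generations

**Theorem 2.** *Use the immediate rule in Algorithm 1 without damping, and suppose $E_0<\infty$. Then every $P_t$ is irreducible, and for $t\ge1$,*
$$E_t\le\rho E_{t-1}.\tag{1}$$
*Whenever $t\ge 1$ and $\rho^tE_0\le\Phi/4$,*
$$\operatorname{err}(\omega_t)\le6B\sqrt{\rho^tE_0/\Phi}.\tag{2}$$
*If $\rho<1$, then $m_t\to\mu$ in total variation. The same holds for $\rho=1$ if the state space is finite and both $K$ and $KK^{\mathsf T}$ are irreducible.*

For the lower bound, a *forward method* starts any number of replicas at given initial points. In each generation it may copy, delete or reweight replicas, or return them to previously visited states. It then advances each by one step of $K$. Its output is any function, possibly randomized, of everything it has observed.

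**Theorem 3.** *Let $0<\rho<1$.*

*(a) Given $0<\varepsilon\le1$, set $\xi=\Phi\varepsilon^2/(300B^2)$ and $\lambda=(1-\rho)\xi/2$. From arbitrary $(\nu_{0,r})$, Algorithm 1 with the immediate rule and damping $\lambda$ satisfies $\operatorname{err}(\omega_t)\le\varepsilon$ whenever*
$$\rho^t(t+1)\log(4B/\lambda^2)\le\xi.\tag{3}$$

*(b) Let $0<\Phi\le\rho^2(1-\rho)/16$. There are two kernels on a finite space with two bins, and an initial point in each bin, with the following properties. Both kernels have within-bin coefficient at most $\rho$ and bottleneck flux at least $\Phi$. Every forward method using fewer than*
$$T_0=\left\lfloor\frac{\log\big((1-\rho)/(16\Phi)\big)}{\log(1/\rho)}\right\rfloor$$
*generations has error greater than $\log2$, with probability at least $1/2$, on one of them.*

*(c) For one of these kernels and suitable positive initial weights, conservative WE has error greater than $\log 2$ with probability at least $2/3$ at each generation $t\le1/(96\Phi)$. This holds for every number of replicas, allocation and unbiased resampling scheme. It also holds for time averages over these generations.*

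For fixed $B$, $\rho$ and $\varepsilon\le\log2$, parts (a) and (b) identify the optimal worst-case number of generations, over chains with at most $B$ bins, as
$$\frac{\log(1/\Phi)}{\log(1/\rho)}+O\big(\log\log(1/\Phi)\big),\qquad \Phi\to0.$$

### 3.2. Averaging and sampling noise

Averaging the matrix over generations is a natural way to reduce noise, but it can destroy convergence.

**Theorem 4.** *There is a finite irreducible chain with two states per bin and $\rho<1$ for which the following holds. Let $\gamma_t\in(0,1)$, $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. Restrict $Q_0$ to the bin transitions that the chain can make. Then, for Lebesgue almost every $((\nu_{0,r}),Q_0)$, the ensemble $m_t$ of Algorithm 1 with the averaged rule does not converge to $\mu$.*

This statement concerns $m_t$ itself, not its time averages. On the same chain, the immediate rule converges from every positive initial condition, by Theorem 2.

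For finitely many replicas we use a stronger assumption, with a constant $0<\kappa\le1$:
$$K(x,\cdot)\ge\kappa K(y,\cdot)\ \text{ if }\operatorname{bin}(x)=\operatorname{bin}(y),\qquad K(x,s)\in\{0\}\cup[\kappa,1]\ \text{ for all }x,s.\tag{4}$$
This still allows $\Phi$ to be exponentially small in $B$, as for a nearest-neighbor walk in a double well.

**Theorem 5.** *For every $L\ge2$ there is a chain with $B=L+2$ bins, one of them a single state $z$, that satisfies (4) with $\kappa=1/125$ and has the following property. Start the particle version at $m_0=\mu$, and give each bin a fixed positive fraction of the replicas. Fix $T>L$ and let $\theta_T=T^{-1}\sum_{t=1}^T\omega_t(z)$. As $N\to\infty$, the variable $\sqrt N(\theta_T/\mu(z)-1)$ has a centered normal limit, whose variance is*

- *at least $c\,T^{-2}(26/25)^{2L}$ for the immediate rule with any such allocation, where $c>0$ is absolute;*
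- *at most $21B^2T$ for the conservative rule with uniform allocation.*

Both exponential costs can be avoided by taking a single fixed point step after a long lag.

**Theorem 6.** *Assume (4), and let $0<\varepsilon\le1$. Given $\kappa$ and one arbitrary point in each bin, $B$ runs of conservative WE followed by one stationary vector computation yield $\widehat\omega$ with $\operatorname{err}(\widehat\omega)\le\varepsilon$ with probability at least $9/10$. The total number of steps of $K$ is polynomial in $B$, $1/\kappa$ and $1/\varepsilon$.*

We do not optimize the polynomial.

## 4. Examples

### 4.1. A hidden delay

*Proof of Theorem 3(b),(c).* Let $n=T_0-1\ge1$, so that $(1-\rho)\rho^{n+1}\ge16\Phi$. Bin 1 is $\{0,\dots,n\}$ and bin 2 is $\{z\}$. The initial points are $0$ and $z$.

From $z$, the chain moves to $0$ with probability $2\Phi$ and otherwise stays. From a state $i$ in bin 1, it moves to $z$ with probability $2\Phi$ and to $0$ with probability $1-\rho-2\Phi$. The remaining probability $\rho$ leads to $i+1$ if $i<n$. For $i=n$, it leads to $0$ under the first kernel $K$, and to $z$ under the second kernel $K'$. All rows in bin 1 share mass $1-\rho$, so both within-bin coefficients are at most $\rho$.

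Under $K$, each bin has probability $1/2$ and the flux is $\Phi$. Under $K'$, the stationary mass of $i$ is proportional to $\rho^i$. The stationary exit probability from bin 1 is therefore at least
$$2\Phi+(1-\rho)\rho^{n+1}\ge18\Phi.$$
Hence bin 1 has probability at most $1/10$, and the flux is at least $(9/10)\,2\Phi\ge\Phi$.

No replica can make a transition out of state $n$ before generation $n+1$. A method using at most $n$ generations thus has the same output law under both kernels. No number is within a factor 2 of both $1/2$ and a number at most $1/10$. This proves (b).

For (c), use $K$ with $\omega_0(2)=1/16$. By unbiasedness,
$$\mathbb E\,\omega_t(2)\le\frac1{16}+2\Phi t\le\frac1{12}\qquad\text{for } t\le\frac1{96\Phi}.$$
Time averages obey the same bound. By Markov's inequality, the estimate of $\pi(2)=1/2$ reaches $1/4$ with probability at most $1/3$. ∎

### 4.2. A ring with an unbinned velocity

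*Proof of Theorem 4.* The states are $(r,\pm)$ with $r\in\mathbb Z/n\mathbb Z$ and $n\ge4$. The bin is $r$. In one step, the sign flips with probability $(1-\rho)/2$. Then $r$ moves to $r+2$ if the sign is $+$, and to $r-1$ otherwise. The chain is irreducible, $\mu$ is uniform, and the within-bin coefficient is $\rho$. We choose $n$ and $\rho$ below.

Put $x_t(r)=\nu_{t,r}K(r+2)$ and $y_t(r)=Q_t(r,r+2)$. These are affine coordinates for $((\nu_{t,r}),Q_t)$. One generation of the averaged rule is
$$x'(r)=\frac{1-\rho}2+\frac{\rho\,\omega(r-2)x(r-2)}{\omega(r-2)x(r-2)+\omega(r+1)(1-x(r+1))},\qquad y'=y+\gamma_t(x-y),\tag{5}$$
where $\omega$ is the stationary vector determined by $y$. This is a rational map of $(0,1)^{2n}$ into itself, with fixed point $x=y=1/2$. If $m_t\to\mu$, then $x_t\to1/2$. Since $\sum\gamma_t=\infty$, also $y_t\to1/2$. It suffices to show that only a null set of initial conditions converges to this fixed point.

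*Linearization.* For an $n$th root of unity $\zeta=e^{i\vartheta}$, set
$$a=\frac{\zeta^2+\zeta^{-1}}2=e^{i\vartheta/2}\cos\frac{3\vartheta}2,\qquad b=\frac{\zeta^2-\zeta^{-1}}2=ie^{i\vartheta/2}\sin\frac{3\vartheta}2.$$
Perturb $(x(r),y(r))$ by $(u,h)\zeta^{-r}$, and let $p\zeta^{-r}$ be the resulting relative perturbation of $\omega(r)$. Stationarity gives $p=ap+2bh$, and (5) gives $u'=\rho(au+bp/2)$. Hence
$$u'=\rho(au+gh),\qquad h'=\gamma_tu+(1-\gamma_t)h,\qquad g=\frac{b^2}{1-a},\tag{6}$$
with $g=0$ when $\zeta=1$.

The determinant of (6) is $\rho((1-\gamma_t)a-\gamma_tg)$, which is nonzero for $\zeta=1$. If it vanished for some $0<\vartheta<2\pi$, we would have
$$(1-\gamma_t)\left(e^{-i\vartheta/2}\cos\tfrac{3\vartheta}2-\cos^2\tfrac{3\vartheta}2\right)=-\gamma_t\sin^2\tfrac{3\vartheta}2.$$
The imaginary part forces $\cos(3\vartheta/2)=0$, and then $\gamma_t=0$, a contradiction. So the Jacobian determinant of (5) is a nonzero rational function. In particular, preimages of null sets under (5) are null.

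Let $A$ and $C$ be the real circulant matrices with eigenvalues $\rho a$ and $\rho g$. Then $\|A\|\le\rho$ in the Euclidean norm. The matrix $M=(I-A)^{-1}C$ has eigenvalues
$$\frac{\rho b^2}{(1-a)(1-\rho a)},\qquad\zeta\ne1.$$
At $\rho=1$ this expression tends to $9$ as $\vartheta\to0$, because $b\sim3i\vartheta/2$ and $1-a\sim-i\vartheta/2$. Fix $n$ large, and then $\rho<1$ close to 1, so that $M-I$ has an eigenvalue with positive real part.

*An expanding cone.* Choose $\beta>0$ below that real part, and $\delta>0$ such that every real part in the spectrum of $M-I$ is at distance at least $\delta$ from $\beta$. Let $\Pi$ be the orthogonal projection onto the eigenspaces with real part above $\beta$. Set $J=2\Pi-I$ and $q(v)=\langle v,Jv\rangle$. Since $M$ is normal,
$$\langle v,J(M-I)v\rangle\ge\beta q(v)+\delta|v|^2.\tag{7}$$

Consider two orbits in a small closed ball $U$ about the fixed point. Write their difference as $(Mv+w,\,v)$. By (5) and (6),
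$$v'=v+\gamma_t\big((M-I)v+w\big),\qquad |w'|\le\rho|w|+\eta(|v|+|w|),$$
where $\eta$ is as small as we wish if $U$ is small and $t$ is large.

Suppose that $|w|\le\delta|v|/2$ and $q(v)>0$. Then $|v'|\ge(1-O(\gamma_t))|v|$. Using $\rho<1$ and (7), we can fix $U$ and $t_1$ such that, for $t\ge t_1$,
$$|w'|\le\delta|v'|/2,\qquad q(v')\ge(1+2\beta\gamma_t)q(v).$$
These conditions thus persist while both orbits remain in $U$. Since $\sum\gamma_t=\infty$, the orbits cannot both remain in $U$ forever.

For $t\ge t_1$, let $W_t$ be the closed set of points whose orbits from time $t$ remain in $U$. Fix $v$ with $q(v)>0$. Each line with direction $(Mv,v)$ meets $W_t$ at most once, so $W_t$ is null by Fubini's theorem. An orbit converging to the fixed point belongs to $W_t$ at some time $t\ge t_1$. Its initial condition therefore lies in a countable union of null sets. ∎

### 4.3. A ladder that amplifies noise

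*Proof of Theorem 5.* Bin 0 is $\{o\}$, bin $r$ is $\{a_r,b_r\}$ for $1\le r\le L$, and the last bin is $\{z\}$. Write $a_{L+1}=b_{L+1}=z$.

A step from bin $r\in\{1,\dots,L\}$ has two parts. First, with probability $1/25$, the state is redrawn as $a_r$ or $b_r$ with probabilities $2/5$ and $3/5$. Then it moves with probabilities
$$a_r\to b_r:\ \tfrac12,\qquad a_r\to b_{r+1}:\ \tfrac38,\qquad b_r\to a_{r+1}:\ \tfrac14,$$
and otherwise goes to $o$. From $o$ the chain goes to $a_1$ or $b_1$ with equal probability, and from $z$ it goes to $o$.

After the redraw, each state of the bin has probability at least $2/125$. This gives (4) with $\kappa=1/125$. Substitution shows that $\mu_r(a_r)=2/5$ for $1\le r\le L$, that $\pi(r+1)=3\pi(r)/8$ for $1\le r<L$, and that $\pi(0)\ge1/3$.

*The immediate rule.* Let $q_t(r)$ be the probability of $a_r$ after the redraw, starting from $\nu_{t,r}$. A fraction $q_t(r)/2$ of the weight stays in bin $r$, all of it at $b_r$. By stationarity of the new weights, the remaining fraction comes from bin $r-1$. Thus
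$$q_{t+1}(r)=\frac2{125}+\frac{24}{25}\left(1-\frac{q_t(r)}2\right)\psi(q_t(r-1)),\qquad\psi(q)=\frac{2(1-q)}{2+q},$$
with $q_t(0):=2/5$. The linearization at $q=2/5$ is
$$e_{t+1}(r)=-\frac6{25}e_t(r)-\frac{20}{25}e_t(r-1).\tag{8}$$

The stationary vector of $P_{t+1}$ is also explicit. Put $I_1=1$ and
$$I_{r+1}=I_r\,\frac{2+q_t(r)}{4(2-q_t(r))}.$$
The weights of bins $0$, $r$ and $z$ are proportional to $1$, $I_r/(1-q_t(r)/2)$ and $I_{L+1}$. At steady state, therefore,
$$D_r:=\frac{\partial\log\omega_{t+1}(z)}{\partial q_t(r)}=\frac{25}{24}-\frac58\pi(r)-\frac{25}{24}\sum_{s>r}\pi(s),$$
where the sum includes $z$. The $D_r$ increase with $r$, and $D_1\ge(25/24)\pi(0)\ge1/3$.

By (8), a unit perturbation of $q_t(1)$ changes $\log\omega_{t+1+j}(z)$, to first order, by $(-1)^jc_j$ for $0\le j<L$, where
$$c_j=(26/25)^j\,\mathbb E\,D_{1+X_j},\qquad X_j\sim\operatorname{Binomial}(j,10/13).$$
Since $c_{j+1}\ge(26/25)c_j$,
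$$\left|\sum_{j=0}^{L-1}(-1)^jc_j\right|\ge c_{L-1}-c_{L-2}\ge\frac1{78}\left(\frac{26}{25}\right)^{L-1}.\tag{9}$$

*Sampling errors.* Near steady state, each generation of the particle version is a smooth function of multinomial frequencies. The multinomial central limit theorem and induction on $t$ show that the sampling errors, multiplied by $\sqrt N$, converge jointly to centered Gaussian vectors. These are independent across generations and bins of origin. By the delta method, $\sqrt N(\theta_T/\mu(z)-1)$ has a normal limit, whose variance is the sum of their contributions.

Keep only the contribution of bin 0 in generation $T-L$. The fraction of its children reaching $a_1$ has variance $1/(4N(0))\ge1/(4N)$. This fraction enters $q_{T-L}(1)$ with coefficient $(24/25)(4/5)$ and affects nothing else in that generation. Now (9) gives the stated lower bound.

*The conservative rule.* With uniform allocation, generation $t$ contributes
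$$\frac B{\mu(z)^2}\sum_r\pi(r)^2\operatorname{Var}_{\mu_rK}(h_t),\qquad h_t(y)=\frac1T\sum_{j=0}^{T-t}K^j(y,z),$$
to the limiting variance. Stationarity gives $h_t(y)\le\mu(z)/\mu(y)$ and $\mu(y)\ge\pi(r)\mu_rK(y)$. Hence
$$\frac{\pi(r)^2}{\mu(z)^2}\,\mu_rK(h_t^2)\le\sum_{y:\ \mu_rK(y)>0}\frac1{\mu_rK(y)}\le5+\frac{20}3+\frac{20}3+2<21.$$
Summing over bins and generations gives $21B^2T$. ∎

## 5. Mathematical analysis

### 5.1. From fluxes to bin weights

We begin with a version for cuts of O'Cinneide's entrywise perturbation bound [16].

**Proposition 7.** *Let $A,A'$ be stochastic matrices on the bins with stationary vectors $p,p'$, and let $A$ be irreducible. Suppose that, for every nonempty proper $S$,*
$$e^{-\eta}\le\frac{\sum_{r\in S,\,s\notin S}p(r)A'(r,s)}{\sum_{r\in S,\,s\notin S}p(r)A(r,s)}\le e^\eta.$$
*Then $|\log(p'(r)/p(r))|\le2B\eta$ for every $r$.*

*Proof.* Order the ratios $w=p'/p$ as $w_1\ge\dots\ge w_B$, and let $S$ consist of the first $k$ bins. The fluxes of $(p,A)$ into and out of $S$ have a common value $f>0$. The flux of $(p',A')$ out of $S$ is at least $w_ke^{-\eta}f$. It equals the flux into $S$, which is at most $w_{k+1}e^\eta f$. So $w_k\le e^{2\eta}w_{k+1}$. The claim follows because $w_1\ge1\ge w_B$. ∎

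### 5.2. Entropy contraction

Besides the chain rule and the data processing inequality, we use the following result [7, 8]. If $\sup_A|K(x,A)-K(y,A)|\le\rho$ for all $x,y$ in a measurable set, then
$$H(\alpha K\,|\,\beta K)\le\rho\,H(\alpha\,|\,\beta)\tag{10}$$
for all probability distributions $\alpha,\beta$ on that set.

**Proposition 8.** *Use the immediate rule in Algorithm 1 with damping $\lambda\in[0,1/2]$, and suppose $E_0<\infty$. Then every $P_t$ is irreducible, and*
$$G_t:=\sum_r\pi(r)\,H(\mu_rK\,|\,\nu_{t-1,r}K_\lambda)$$
*satisfies*
$$E_t\le G_t\le\rho E_{t-1}+2\lambda.\tag{11}$$
*If $G_t\le\Phi/4$, then $\operatorname{err}(\omega_t)\le6B\sqrt{G_t/\Phi}$.*

*Proof.* Suppose inductively that $E_{t-1}<\infty$. Then $\mu_r\ll\nu_{t-1,r}$, so $P_t(r,s)>0$ whenever $F(r,s)>0$. Since $\Phi>0$, the matrix $P_t$ is irreducible and $\omega_t>0$.

The distribution $\sum_r\omega_t(r)\nu_{t-1,r}K_\lambda$ has bin weights $\omega_tP_t=\omega_t$ and conditional distributions $\nu_{t,s}$. It therefore equals $m_t$. Applying the chain rule to the bin of arrival gives
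$$H(\mu\,|\,m_t)=H(\pi\,|\,\omega_t)+E_t.$$
On the other hand, $\mu=\sum_r\pi(r)\mu_rK$. Recording the bin of origin along with the arrival point can only increase relative entropy, so
$$H(\mu\,|\,m_t)\le H(\pi\,|\,\omega_t)+G_t.$$
The finite term $H(\pi|\omega_t)$ cancels, however inaccurate the weights are. This gives $E_t\le G_t$.

Since $K_\lambda\ge(1-\lambda)K$, inequality (10) gives
$$H(\mu_rK\,|\,\nu_{t-1,r}K_\lambda)\le\rho\,H(\mu_r\,|\,\nu_{t-1,r})+\log\frac1{1-\lambda}.$$
The last term is at most $2\lambda$. This proves (11) and completes the induction.

Now put $F_t(r,s)=\pi(r)P_t(r,s)$. Relative entropy dominates squared Hellinger distance, so by data processing,
$$\sum_{r,s}\left(\sqrt{F(r,s)}-\sqrt{F_t(r,s)}\right)^2\le H(F\,|\,F_t)\le G_t.$$
Let $f\ge\Phi$ and $f_t$ be the sums of $F$ and $F_t$ over the pairs leaving a set $S$. The triangle inequality in $\ell^2$ gives $|\sqrt{f_t}-\sqrt f|\le\sqrt{G_t}$. With $x=\sqrt{G_t/\Phi}\le1/2$,
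$$e^{-3x}\le(1-x)^2\le f_t/f\le(1+x)^2\le e^{3x}.$$
Apply Proposition 7 with $A(r,s)=\mu_rK(s)$ and $A'=P_t$. ∎

The cancellation uses the equality of the bin weights at departure and arrival. This equality generally fails under the averaged rule.

*Proof of Theorem 2.* Proposition 8 with $\lambda=0$ gives (1) and $G_t\le\rho^tE_0$, and hence (2). If $E_t\to0$, then $G_t\to0$ and
$$H(\mu\,|\,m_t)\le\operatorname{err}(\omega_t)+E_t\to0.$$
Pinsker's inequality then gives convergence in total variation. This settles the case $\rho<1$.

It remains to prove $E_t\to0$ in the finite case. Regard $E$ as a function of the family $\nu=(\nu_r)$. Since $\mu>0$, the set $\{E\le E_0\}$ is compact and consists of strictly positive families. The update $\nu\mapsto(\omega^+,\nu^+)$ is continuous there. As $E_t$ is nonincreasing, every limit point $\nu$ satisfies $E(\nu^+)=E(\nu)$.

Let $m=\sum_r\omega^+(r)\nu_r$. Both $m$ and $mK$ have bin weights $\omega^+$, so the chain rule gives $H(\mu K|mK)=H(\mu|m)$. Equality in the log-sum inequality forces $m(x)/\mu(x)=m(y)/\mu(y)$ whenever $x$ and $y$ have a common successor. Irreducibility of $KK^{\mathsf T}$ now gives $m=\mu$. Thus $E(\nu)=0$. ∎

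### 5.3. Arbitrary initial conditions

When $E_0=\infty$, we compare the algorithm with a run whose initial condition contains a very small amount of $\mu$.

*Proof of Theorem 3(a).* Consider two runs with the same kernel $K_\lambda$, and let $d_t=\max_r\|\nu_{t,r}-\nu'_{t,r}\|$. Here $\|\cdot\|$ is the total mass of the absolute value of a signed measure.

The rows of $P_t$ and $P'_t$ differ by at most $d_{t-1}$. Both matrices contract vectors of sum zero by a factor $1-\lambda$, and all their entries are at least $\lambda/B$. Consequently
$$\|\omega_t-\omega'_t\|\le\frac{d_{t-1}}\lambda,\qquad\|m_t-m'_t\|\le\frac{2d_{t-1}}\lambda,\qquad\omega_t(r),\,\omega'_t(r)\ge\frac\lambda B.$$
Conditioning on a bin multiplies the distance by at most $2B/\lambda$. With $\Lambda=4B/\lambda^2$, we obtain
$$d_t\le\Lambda d_{t-1},\qquad\max_r\left|\log\frac{\omega_t(r)}{\omega'_t(r)}\right|\le\frac{\Lambda^td_0}4.\tag{12}$$

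Fix $t$ satisfying (3), and take
$$\nu'_{0,r}=(1-\tau)\nu_{0,r}+\tau\mu_r,\qquad\tau=\Lambda^{-t-1}.$$
Then $d_0\le2\tau$, so the second bound in (12) is at most $\lambda\le\varepsilon/2$. Also $E'_0\le\log(1/\tau)=(t+1)\log\Lambda$. Iterating (11) and using (3),
$$G'_t\le\rho^t(t+1)\log\Lambda+\frac{2\lambda}{1-\rho}\le2\xi.$$
Proposition 8 gives $\operatorname{err}(\omega'_t)\le6B\sqrt{2\xi/\Phi}\le\varepsilon/2$. Adding the two errors finishes the proof. ∎

### 5.4. A long lag with finitely many replicas

*Proof of Theorem 6.* Let $x_r$ be the given point in bin $r$. Set
$$\eta=\frac\varepsilon{12B},\qquad a=\left(\frac\kappa2\right)^{B+1},\qquad J=\left\lceil\frac2\kappa\log\frac1{\eta a}\right\rceil,\qquad\delta=\frac{\kappa\eta}{2J}.$$
We estimate the bin-to-bin matrix at a geometric lag,
$$\Gamma(r,s)=\sum_{j\ge1}\delta(1-\delta)^{j-1}K^j(x_r,s).$$
By (4) and $\Phi>0$, any ordered pair of bins is joined by a path of between 1 and $B$ transitions. Each transition has probability at least $\kappa$ from every point of its bin of origin. In particular $\Gamma(r,s)\ge\delta a$. Let $p$ be the stationary vector of $\Gamma$.

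*Bias.* We use Nummelin's splitting [15]. Define
$$K_*(x,\cdot)=K(x_{\operatorname{bin}(x)},\cdot),\qquad R=K-\frac\kappa2K_*,\qquad R'=R+\delta(K_*-K).$$
By (4), $R\ge K/2$ and
$$(1-\eta/J)R\le R'\le(1+\eta/J)R.$$
The rows of $R$ and $R'$ have mass $1-\kappa/2$. Iterating $\mu=(\kappa/2)\mu K_*+\mu R$ shows that $\pi$ is stationary for the stochastic matrix
$$A(r,s)=\frac\kappa2\sum_{j\ge0}KR^j(x_r,s)\ \ge\ a.$$

The distribution $\mu'=\sum_rp(r)\sum_{j\ge1}\delta(1-\delta)^{j-1}K^j(x_r,\cdot)$ has bin weights $p$. It follows that
$$\mu'=\delta\mu'K_*+(1-\delta)\mu'K=\frac\kappa2\mu'K_*+\mu'R'.$$
So $p$ is stationary for the matrix $A'$ defined like $A$ with $R'$ in place of $R$.

In either matrix, the terms with $j\ge J$ contribute at most $(1-\kappa/2)^J\le\eta a$ to each entry. Corresponding terms with $j<J$ differ by a factor in $[1-\eta,e^\eta]$. Hence
$$(1-\eta)^2A\le A'\le(e^\eta+\eta)A,$$
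and the entries agree within a factor $e^{3\eta}$. Proposition 7 gives $\operatorname{err}(p)\le6B\eta$.

*Sampling.* Put
$$T=\left\lceil\frac1\delta\log\frac1{\eta\delta a}\right\rceil,\qquad n=\left\lceil\frac{20B^2T}{\kappa^2\eta^2}\right\rceil.$$
For each $r$, run the particle version of conservative WE for $T$ generations, starting with all weight at $x_r$ and using $n$ children per occupied bin. From the bin weights of that run, form
$$\widehat\Gamma(r,s)=\sum_{j=1}^T\delta(1-\delta)^{j-1}\omega_j(s).$$
By unbiasedness and the choice of $T$, its mean lies in $[(1-\eta)\Gamma(r,s),\Gamma(r,s)]$.

We bound the variance by a second moment recursion of the kind used in [6]. Fix $j\le T$ and $s$, and let $g_t=K^{j-t}\mathbb 1_s$ for $t\le j$. Then $Y_t=m_t(g_t)$ is a martingale with $Y_j=\omega_j(s)$.

By (4), $g_t$ varies by a factor at most $1/\kappa$ on each bin, and $\nu_{t-1,u}K$ gives each bin mass zero or at least $\kappa$. A draw $X$ from this distribution therefore satisfies $g_t(X)\le\kappa^{-2}\nu_{t-1,u}K(g_t)$ almost surely. Conditional independence of the draws gives
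$$\mathbb E\,Y_t^2\le\left(1+\frac1{\kappa^2n}\right)\mathbb E\,Y_{t-1}^2.$$
Thus $\operatorname{Var}\omega_j(s)\le 2T(\mathbb E\,\omega_j(s))^2/(\kappa^2n)$. By Minkowski's inequality, the same relative bound holds for $\widehat\Gamma(r,s)$. Chebyshev's inequality and a union bound show that, with probability at least $9/10$, all $B^2$ entries are within relative error $\eta$ of their means.

Each row of $\widehat\Gamma$ sums to $1-(1-\delta)^T\ge1-\eta$. Normalize the rows, and let $\widehat\omega$ be a stationary vector of the result. On the event above, the normalized entries are within a factor $e^{3\eta}$ of those of $\Gamma$. Proposition 7 and the bias bound give $\operatorname{err}(\widehat\omega)\le12B\eta=\varepsilon$. The number of steps is at most $B^2nT$, which is polynomial in $B$, $1/\kappa$ and $1/\varepsilon$. ∎
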